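# A Law of Robustness for Overcomplete Unfolding Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Unfolding networks for compressed sensing are built around a sparsifying transform with $N$ rows, acting on signals of dimension $n$. Kouni (2025) observed that raising $N$ makes the network ADMM-DAD more robust, and asked for a theory of its robustness gap, the adversarial minus the clean squared error, in terms of $N$. We give such a theory for deep networks, Gaussian sensing, and signals that are not exactly sparse. Take any normalized sparsifier that is independent of the sensing matrix, and perturb it by small Gaussian noise. While $N\lesssim n/\varepsilon$, an $\ell_2$ attack of size $\varepsilon$ can move the reconstruction by order $\sqrt{\varepsilon n/N}$, and can open a gap of order $\varepsilon^{3/4}(n/N)^{1/4}$. Gaussian sparsifiers attain both rates, at a depth that does not grow with the dimension. Conversely, $n/\varepsilon$ rows reduce both quantities to order $\varepsilon\log(1/\varepsilon)$ for every such sparsifier. The redundancy needed to withstand attacks of size $\varepsilon$ is therefore $1/\varepsilon$, up to logarithmic factors.

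## 1 Introduction

A deep unfolding network (DUN) turns the iterations of an optimization algorithm into layers [3]. In compressed sensing (CS), one recovers $x\in\mathbb R^n$ from $y=Ax\in\mathbb R^m$, with $m<n$. The network ADMM-DAD [2] unfolds an algorithm for

$$\min_u\ \tfrac12\|Au-y\|_2^2+\lambda\|Wu\|_1,\tag{$*$}$$

where the sparsifier $W\in\mathbb R^{N\times n}$ may be overcomplete, that is, $N>n$.

Kouni [1] gave adversarial generalization bounds for ADMM-DAD, and these grow with $N$. The experiments in [1] show that robustness nevertheless improves with $N$, and that an orthogonal baseline is much more fragile. That paper leaves the following question open.

$$\textit{How does the robustness gap of a DUN depend on its overcompleteness?}\tag{$\star$}$$

**Our contributions in the context of related work.**

- We determine the dependence on both the overcompleteness and the attack level, against worst-case attacks.

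  > **Theorem** (informal, cf. Theorem 1). For $N\lesssim n/\varepsilon$, the robustness gap of a sufficiently deep, weakly regularized ADMM-DAD is at least of order $\varepsilon^{3/4}(n/N)^{1/4}$ for every generic sparsifier, and this rate is attained. For $N\gtrsim n/\varepsilon$, it is at most of order $\varepsilon$, up to a logarithm.

- We show that orthogonal sparsifiers have a gap of at least order $\varepsilon^{3/4}$. Any trained sparsifier can be given a gap of order $\varepsilon$ by stacking noisy copies of it.
- We show that, even without a genericity assumption, bounded amplification of attacks forces $N/n$ to grow polynomially in $1/\varepsilon$.

## 2 Related work

**Robustness of DUNs and of $\ell_1$ decoders.** The bounds in [1, 4, 5] compare training and test errors, so they do not address $(\star)$. Experiments show that $\ell_1$ minimization is itself vulnerable to small attacks [6]. Stable recovery theorems [7] bound the error by $C\varepsilon$ plus a term that measures the distance from sparsity. This term does not vanish with $\varepsilon$, so it hides the effect of a small attack. Sensitivity analysis [8, 9] describes the solution near one input through the conditioning of its active set. To our knowledge, the rates below are the first sharp ones in the attack level and the overcompleteness.

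| Work | Quantity | Result |
|---|---|---|
| [1] | adversarial generalization error | upper bound increasing in $N$ |
| [7] | reconstruction error | $C(\varepsilon+\text{distance from sparsity})$ |
| [8, 9] | local sensitivity | instance-dependent, as $\varepsilon\to0$ |
| **This paper** | sensitivity, robustness gap | $\sqrt{\varepsilon n/N}$ and $\varepsilon^{3/4}(n/N)^{1/4}$, both sharp |

**Laws of robustness.** We borrow the name from [10, 11], which concern the number of parameters needed to fit noisy training labels by a Lipschitz function. Our law concerns a fresh signal, and no sample size appears in it.

**Random linear programs.** Our notion of genericity is that of smoothed analysis [12], where conditioning on an optimal basis is also standard. Lemma B.4 is an isolation argument in the spirit of [13]. The combination of Šidák's inequality with Gaussian concentration comes from discrepancy theory [15]. Appendix C.2 uses ideas from Kashin representations [16] and random hyperplane tessellations [17]. Our exponents correspond to cubic growth of the objective around its minimizer. Aldous and Percus [14] predicted such growth for other random optimization problems.

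## 3 Background and problem formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_U$ for the orthogonal projection onto $U$, and $w_j$ for the rows of $W$. We set

$$r=N/n,\quad d=n-m,\quad K=\ker A,\quad E=K^\perp,\quad R(u)=\|Wu\|_1/N.$$

**ADMM-DAD and its deep limit.** We scale $(*)$ so that its penalty is $\lambda R$. Let $\Phi=W/\sqrt N$ and $\rho>0$, and let $\mathcal S$ be soft thresholding at level $\lambda/(\rho\sqrt N)$. Starting from $z^0=v^0=0$, the layers compute

$$x^{k+1}=(A^TA+\rho\Phi^T\Phi)^{-1}\big(A^Ty+\rho\Phi^T(z^k-v^k)\big),$$
$$z^{k+1}=\mathcal S(\Phi x^{k+1}+v^k),\qquad v^{k+1}=v^k+\Phi x^{k+1}-z^{k+1}.$$

The $L$-layer decoder is $h_W^L(y)=x^{L+1}$. Letting $L\to\infty$ and then $\lambda\to0$ gives the *deep limit*

$$h_W(y)=\operatorname{argmin}\{R(u):Au=y\}.$$

**Sensitivity and robustness gap.** For a decoder $h$, a signal $x$ and $y=Ax$, define

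$$\mathrm{Sens}_\varepsilon(h)=\sup_{\|\delta\|\le\varepsilon}\|h(y+\delta)-h(y)\|,$$
$$\mathrm{Gap}_\varepsilon(h)=\sup_{\|\delta\|\le\varepsilon}\|h(y+\delta)-x\|^2-\|h(y)-x\|^2.$$

**Assumptions.** Fix $\theta\in(0,\frac12)$, $\sigma,\tau\in(0,1]$ and a failure probability $\zeta\in(0,1)$.

**(a)** $A$ has i.i.d. $\mathcal N(0,1/m)$ entries, and $\theta\le m/n\le1-\theta$.

**(b)** $x=\bar x+\sigma\gamma/\sqrt n$, where $\bar x$ is any fixed vector with $\|\bar x\|\le1$ and $\gamma$ is standard Gaussian. Thus $x$ has an incompressible part of size about $\sigma$.

**(c)** $W=\bar W+\tau G$, where $N\ge n$ and $G$ has i.i.d. $\mathcal N(0,1)$ entries. The matrix $\bar W$ is arbitrary subject to $\|\bar W\|\le\sqrt N$ and row norms at most $\sqrt n$. It is deterministic unless stated otherwise.

The variables $G$, $\gamma$ and $(A,\bar W)$ are independent. Constants $c,C>0$ depend only on $\theta,\sigma,\tau,\zeta$ and may change from line to line. All statements are for $\varepsilon\in(0,1]$ and $n\ge n_0$. The threshold $n_0$ may also depend on an upper bound for $r$ and on the other scalar parameters of the statement.

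## 4 Main results

The two rates of the law are

$$\Delta_\varepsilon=\sqrt{\varepsilon n/N},\qquad T_\varepsilon=\varepsilon^{3/4}(n/N)^{1/4}.$$

Both exceed $\varepsilon$ exactly when $N<n/\varepsilon$.

> **Theorem 1 (Law of robustness).** Under Assumptions (a)–(c), each of the following holds with probability at least $1-\zeta$.
>
> **(i) Too few rows.** If $N\le cn/\varepsilon$, then
> $$\mathrm{Sens}_\varepsilon(h_W)\ge c\Delta_\varepsilon,\qquad \mathrm{Gap}_\varepsilon(h_W)\ge cT_\varepsilon.$$
> The same holds if (c) is replaced by the assumption that $W/\sqrt n$ is a fixed orthogonal matrix. In both cases the conclusion persists if $\bar W$, or the orthogonal matrix, is selected after seeing $A$ from a fixed family of at most $\exp(c\varepsilon Nn)$ candidates.
>
> **(ii) Enough rows.** For every $N\ge n$,
> $$\mathrm{Sens}_\varepsilon(h_W)+\mathrm{Gap}_\varepsilon(h_W)\le C(\varepsilon+1/r)\log(er).$$
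> If $\bar W$ depends on $A$ in an arbitrary way, the bound $C\big(\varepsilon+\sqrt{\log(er)/r}\big)$ holds.
>
> **(iii) Sharpness.** If $\bar W=0$ and $N\le cn/\varepsilon$, then
> $$c\Delta_\varepsilon\le\mathrm{Sens}_\varepsilon(h_W)\le C\Delta_\varepsilon,\qquad cT_\varepsilon\le\mathrm{Gap}_\varepsilon(h_W)\le CT_\varepsilon.$$

> **Theorem 2 (Finite depth).** Let $\kappa=\lambda/\rho+\rho/\lambda$. If $\lambda\le c\varepsilon$ and $L\ge C\kappa^2/\varepsilon^4$, then parts (ii) and (iii) hold for $h_W^L$. Part (i) holds for $h_W^L$ once $\lambda$ is small enough and then $L$ is large enough, with thresholds that may depend on the instance.

> **Theorem 3 (Arbitrary sparsifiers).** Assume (a) and (b), and let $\alpha\ge1$. Fix a family of at most $\exp(cn^2/\alpha^2)$ matrices of size $N\times n$ and rank $n$. With probability at least $1-\zeta$ over $A$, the following holds for every $W$ in the family. If $\mathrm{Sens}_\varepsilon(h_W)\le\alpha\varepsilon$ with probability at least $1/2$ over $x$, then
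> $$N\ge c\,n\,\varepsilon^{-c/\alpha}.$$

**Significance of Theorems 1–3.** By (i), keeping the amplification of attacks below $\alpha$ requires $N\ge cn/(\alpha^2\varepsilon)$. By (ii), $N=n/\varepsilon$ already gives amplification $O(\log(e/\varepsilon))$.

Part (ii) is also constructive. Stacking copies of a trained sparsifier leaves $R$ unchanged, and adding $\tau G$ changes $R(u)$ by at most $3\tau\|u\|$. With enough copies, the gap is $O(\varepsilon)$.

The lower bounds need some limit on how $W$ depends on $A$. Indeed, if the rows of $W$ form a basis of $E$ together with a basis of $K$, then $h_W$ is the pseudoinverse $A^+$. Our limit admits any sparsifier that is learned from $A$ and described by $o(n^2)$ bits, such as a fixed number of convolutional filters stored at finite precision.

**The path to proving Theorem 1.** Put $\hat x=h_W(y)$ and $z=W\hat x$. A *cell* is a nonempty set of the form $\{u:\operatorname{sign}(Wu)=\text{const}\}$. Choose a dual certificate $v\in[-1,1]^N$ with $\langle v,z\rangle=\|z\|_1$ and $W^Tv\in E$. Define

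$$D(u)=R(u)-\langle v,Wu\rangle/N,\qquad \varphi(\delta)=\min\{D(u):Au=y+\delta\}.$$

Both functions are convex and nonnegative. The function $D$ vanishes on the closure of the cell of $\hat x$, and $D(u)-R(u)$ depends only on $Au$.

**Proposition 4 (Hidden directions).** In the setting of Theorem 1(i), with probability at least $1-\zeta$ there are $u_1,u_2$ with $\|Au_i\|\le\varepsilon$, such that $\hat x\pm2u_i$ lie in the closure of the cell of $\hat x$ and

$$\|u_1\|\ge c\Delta_\varepsilon,\qquad\langle\hat x-x,u_2\rangle\ge cT_\varepsilon.$$

**Where do the exponents come from?** The cell of $\hat x$ has dimension $m$. On its span, $A$ is a square Gaussian matrix, so it shrinks a subspace of dimension $pm$ by a factor of about $p$. About $\Delta N$ walls of the cell obstruct a move of length $\Delta$. They can be avoided inside that subspace when $\Delta N\lesssim pn$. The budget $p\Delta=\varepsilon$ then gives $\Delta\approx\Delta_\varepsilon$. The clean error has a component of size $\sqrt p$ in the subspace, which gives a gap of $\Delta\sqrt p\approx T_\varepsilon$.

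**Proposition 5 (Stability at large scales).** In either setting of Theorem 1(ii), with probability at least $1-\zeta$ the corresponding bound holds for $\|u-\hat x\|$, for every $u$ with $\|Au-y\|\le2\varepsilon$ and $D(u)\le\varphi(Au-y)+\varepsilon^2$.

**Proposition 6 (Stability at small scales).** Let $\bar W=0$ and $0<s\le c/r$. There is a constant $C_1$ such that, with probability at least $1-\zeta$:

1. $\varphi(\delta)+s^2\le C_1s^{3/2}r^{-1/2}$ whenever $\|\delta\|\le s$.
2. If $\|Au-y\|\le s$ and $D(u)\le C_1s^{3/2}r^{-1/2}$, then $\|u-\hat x\|\le C\Delta_s$ and $|\langle\hat x-x,u-\hat x\rangle|\le CT_s$.

**Why is Proposition 6 important?** An attack may cross very many cells. The proposition shows that this gains only a constant factor over staying inside one cell. It also covers approximate minimizers, which lets us pass to finite depth.

Call $h$ an *$\eta$-solver* if, whenever $\|y'-y\|\le1$, the point $u=h(y')$ satisfies

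$$\|Au-y'\|\le\eta,\qquad R(u)\le R(h_W(Au))+\eta^2.$$

The second condition is equivalent to $D(u)\le\varphi(Au-y)+\eta^2$.

**Proposition 7 (ADMM-DAD is a solver).** Let $\eta\le1$. With probability at least $1-\zeta$, the decoder $h_W^L$ is an $\eta$-solver whenever $\lambda\le c\eta$ and $L\ge C\kappa^2/\eta^4$.

Appendix A proves Proposition 7, Appendix B collects tools, and Appendix C proves the remaining results.

## 5 Conclusion and future work

We answered $(\star)$ for deep ADMM-DAD with Gaussian sensing. The optimal gap among generic sparsifiers falls like $N^{-1/4}$ until $N$ reaches order $n/\varepsilon$, where it becomes nearly linear in $\varepsilon$.

Three questions remain. We prove the matching upper bound only for Gaussian sparsifiers, and it would be useful to have it for every $\bar W$. Our constants deteriorate as $\sigma$ or $\tau$ tends to zero, and we have not optimized that dependence. Finally, our depth requirement exceeds the 5 to 15 layers tested in [1], so the law for shallow networks is still open.

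## Appendix A. From ADMM-DAD to its deep limit

**Proof of Proposition 7.** We use the standard averaged-operator argument (cf. [24]) on the event of Lemma B.2. Fix the input $y'$, and put $t^k=z^k+v^k$ and $M=\rho\Phi(A^TA+\rho\Phi^T\Phi)^{-1}\Phi^T$. Then $z^k=\mathcal S(t^k)$ and

$$t^{k+1}=\tfrac12t^k+\tfrac12(2M-I)\big(2\mathcal S(t^k)-t^k\big)+\text{const}.$$

Since $0\preceq M\preceq I$ and $2\mathcal S-I$ is 1-Lipschitz, this map is firmly nonexpansive. A minimizer $x^*$ of the penalized problem and its multiplier $v^*$ give a fixed point $t^*=\Phi x^*+v^*$, with $\|v^*\|\le\lambda/\rho$.

Comparison with $A^+y'$ and with $0$ bounds $R(x^*)$ and $\|Ax^*\|$. Hence $\|x^*\|\le C$ and $\|t^*\|\le C(1+\lambda/\rho)$. Firm nonexpansiveness gives

$$\|t^k\|\le2\|t^*\|,\qquad d_L:=\|t^{L+1}-t^L\|\le\|t^*\|/\sqrt L.$$

Both $\|z^{L+1}-z^L\|$ and $\|v^{L+1}-v^L\|$ are at most $d_L$.

Let $u=x^{L+1}$ and $g=(\rho/\lambda)\Phi^Tv^{L+1}$. Then $\langle g,\cdot\rangle\le R$ and $\|g\|\le4$. Since $\|\Phi u-z^{L+1}\|\le d_L$, we also have $R(u)\le\langle g,u\rangle+2d_L$. The $x$-update reads

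$$A^T(y'-Au)=\lambda g+\rho\Phi^T(z^{L+1}-z^L).$$

It gives $\|Au-y'\|\le C\lambda(1+\kappa/\sqrt L)$ and $\|P_Kg\|\le4\rho d_L/\lambda$.

For $u^\circ=h_W(Au)$ we have $u-u^\circ\in K$, so $\|u-u^\circ\|\le CR(u)\le C\|t^*\|$. Therefore

$$R(u)-R(u^\circ)\le2d_L+\langle P_Kg,u-u^\circ\rangle\le C\kappa/\sqrt L.\qquad\square$$

## Appendix B. Auxiliary theorems

"W.h.p." means with probability tending to one as $n\to\infty$. Markov's inequality is always applied with failure probability $\zeta/10$.

**Theorem B.1 (Known results).** The constants here are absolute.

1. **Szarek [18].** Let $j\le m/2$. The $j$th smallest singular value of an $m\times m$ matrix with i.i.d. $\mathcal N(0,1/m)$ entries is at most $Cj/m$, with probability at least $1-Ce^{-cj^2}$.
2. **Šidák [19].** A centered Gaussian measure of an intersection of symmetric slabs is at least the product of the measures of the slabs.
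3. **Anderson [20].** Adding an independent vector to a centered Gaussian vector does not increase the probability of lying in a symmetric convex set.
4. **Concentration [21].** For a standard Gaussian $\xi$ and a closed set $\mathcal P$, we have $\mathbb P(\xi\in\mathcal P)\,\mathbb P(\operatorname{dist}(\xi,\mathcal P)\ge t)\le e^{-t^2/4}$. A function on $SO(m)$ that is 1-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $Ce^{-cmt^2}$.
5. **Gordon, in the form of [22].** Let $X,Y$ be compact, $f$ continuous, and $\Gamma,g,g'$ independent and standard Gaussian. Then
$$\mathbb P\Big(\min_{a\in X}\max_{\omega\in Y}\langle\omega,\Gamma a\rangle+f(a,\omega)<t\Big)\le2\,\mathbb P\Big(\min_{a\in X}\max_{\omega\in Y}\|a\|\langle g,\omega\rangle+\|\omega\|\langle g',a\rangle+f(a,\omega)\le t\Big).$$
6. **Chevet [23].** If $H$ is standard Gaussian with at most $m$ columns, then $\mathbb E\sup_{\omega\in Y}\|H^T\omega\|\le C\big(\mathbb E\sup_Y\langle g,\omega\rangle+\sqrt m\sup_Y\|\omega\|\big)$.

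**Lemma B.2 (Norm bounds).** Allow $\bar W$ to depend on $A$. W.h.p., the singular values of $A$ lie in $[c,C]$, and

$$c\le\|P_Ex\|\le\|x\|\le3,\qquad\|W\|\le4\sqrt N,\qquad\max_j\|w_j\|\le3\sqrt n.$$

Moreover, $R$ is 4-Lipschitz and $\|u\|\le C(R(u)+\|Au\|)$ for all $u$. In particular, $c\le\|\hat x\|\le C$.

*Proof.* The first assertions are standard Gaussian estimates [23]. It remains to show $R(u)\ge c\|u\|$ on $K$. Condition on $(A,\bar W)$. For a unit vector $u$, the entries of $Wu$ are independent with densities at most $1/\tau$. The $\ell_1$ ball of radius $tN$ has volume at most $(2et)^N$, so $\mathbb P(R(u)\le t)\le(2et/\tau)^N$. The unit sphere of $K$ has a $(t/8)$-net of size at most $(24/t)^{(1-\theta)N}$. For a small constant $t$, a union bound gives $R\ge t/2$ on that sphere. $\square$

**Lemma B.3 (Cells).** Fix $W$ of rank $n$. There are at most $(2er)^n$ cells. For almost every $A$:

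- $h_W(y')$ is unique for every $y'$;
- if a cell contains a value of $h_W$, then $h_W(Au)=u$ on its closure;
- the cell of $h_W(y')$ has dimension $m$ for almost every $y'$.

*Proof.* An arrangement of $N$ hyperplanes in $\mathbb R^n$ has at most $\sum_{i\le n}2^i\binom Ni\le(2er)^n$ faces.

A point $u$ is a minimizer for the input $Au$ exactly when $\partial R(u)$ meets $E$. The subdifferential is constant on a cell and can only grow on its closure. On a nonzero cell with span $F$, all subgradients have the same nonzero projection onto $F$. If $\dim F>m$, this vector almost surely lies outside $P_FE$, so the cell contains no minimizer. If $\dim F\le m$, then $A$ is almost surely injective on $F$.

A segment of minimizers would contain two points of one cell, so minimizers are unique. Finally, cells of dimension less than $m$ have null images under $A$. $\square$

**Lemma B.4 (Few small coefficients).** In every setting of Theorem 1(i), but with no restriction on $N$, let $f\ge0$ be a fixed nonincreasing function. With probability at least $1-\zeta/10-o(1)$,

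$$\sum_{j:z_j\ne0}f(|z_j|)\le CN\int_0^\infty f.$$

*Proof.* By integration and Markov's inequality, it suffices to show $\mathbb P(0<|z_j|\le t)\le Ct$.

Under (c), condition on $(A,\bar W,x)$ with $\|P_Ex\|\ge c$. Move $w_j$ a distance $s>0$ in the direction of $P_Ex$. On $\{Au=y\}$ this adds the constant $s\|P_Ex\|$ to $\langle w_j,u\rangle$. If $z_j>0$, the certificate $v$ remains valid, so $\hat x$ stays optimal. On each line in this direction, the event $0<z_j\le t$ therefore has length at most $t/\|P_Ex\|$, and conditional probability at most $Ct$. The case $z_j<0$ is symmetric.

For orthogonal $W/\sqrt n$, condition on $(A,W)$ and replace $x$ by $x+sw_j/n$. If $z_j>0$, then $\hat x$ moves by the same vector and $z_j$ grows by $s$. Since $\langle w_j,x\rangle$ is Gaussian with variance $\sigma^2$, the same argument applies. $\square$

## Appendix C. Proofs of main results

### C.1 Proof of Proposition 4

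Set $k=\lfloor c_1\sqrt{\varepsilon mN}\rfloor$, $l=10^{-5}k$ and $\Delta=c_2l/N$, with small constants $c_1,c_2$. Then $k/m$ is small, $\Delta\ge c\Delta_\varepsilon$, and $\Delta\sqrt{k/n}\ge cT_\varepsilon$.

**Step 1: one fixed subspace.** Let $F$ have dimension $m$, and let $F'\subset F$ have codimension at most $k$. Let $M\succeq0$ act on $F'$, with $\|M\|\le1$ and $\operatorname{tr}M\le l$. We claim that, with probability at least $1-Ce^{-ck^2}$, some $k$-dimensional $U\subset F'$ satisfies

$$\|Au\|\le C\frac km\|u\|\quad(u\in U),\qquad\operatorname{tr}(P_UM)\le\frac{8kl}m.\tag{1}$$

Let $U$ be the span of the $k$ bottom right singular vectors of $A|_{F'}$. The first bound follows from Szarek's theorem for $A|_F$ with $j=2k$, by the min–max principle.

The subspace $U$ is uniformly distributed in $F'$. The function $\sqrt{\operatorname{tr}(P_UM)}$ is 1-Lipschitz in the rotation that defines $U$, and its mean square is at most $2kl/m$. Concentration gives the second bound.

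**Step 2: all subspaces at once.** Condition on $G$. A *profile* is a vector $\pi\in\{0,\Delta,2\Delta,4\Delta,\dots,2^q\Delta\}^N$, where $2^q\Delta\in[1,2)$. For a candidate $W$, an $m$-dimensional cell with span $F$, and a profile, put

$$J=\{j:\pi_j=0,\ P_Fw_j\ne0\},\qquad M_0=\frac1m\sum_{\pi_j>0}\frac{\Delta^2}{\pi_j^2}w_jw_j^T.$$

Call the triple *admissible* if $|J|+\operatorname{tr}M_0\le l$. In that case, let $F'$ consist of the vectors of $F$ that are orthogonal to all $w_j$ with $j\in J$, and to all eigenvectors of $M_0$ with eigenvalue above 1. Its codimension is at most $l$. Step 1 applies to $F'$ and the compression $M$ of $M_0$ to $F'$.

There are at most $\exp(c\varepsilon Nn)(2er)^n(q+2)^N$ triples, while $k^2$ is of order $\varepsilon Nn$. If the constant in the size of the family is small enough, then w.h.p. (1) holds for all admissible triples.

Now take the actual $W$ and the cell of $\hat x$, and obtain $\pi_j$ by rounding $|z_j|$ down to an allowed value. If $\pi_j>0$, then $\pi_j\ge\min(|z_j|/2,1)$. Lemma B.4 with $f(t)=\min(1,\Delta^2/t^2)$ gives $|J|+\operatorname{tr}M_0\le C\Delta N\le l$. We obtain a subspace $U$ satisfying (1), determined by $(A,W,y)$.

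**Step 3: staying inside the cell.** Define

$$\mathcal P=\{\xi\in U:\ \Delta|\langle w_j,\xi\rangle|\le\sqrt k\,|z_j|/2\ \text{ for all }j\}.$$

The constraints with $\pi_j=0$ hold on all of $U$. A standard normal $g$ satisfies $\mathbb P(|g|\le t)\ge1-e^{-t^2/2}\ge e^{-2/t^2}$. For a standard Gaussian $\xi$ on $U$, Šidák's inequality therefore gives

$$\mathbb P(\xi\in\mathcal P)\ge\exp\Big(-\frac{8m}k\operatorname{tr}(P_UM_0)\Big)\ge e^{-64l}.$$

Since $64l<k/400$, w.h.p. $\xi$ lies within $\sqrt k/10$ of $\mathcal P$. Also $\|\xi\|/\sqrt k\to1$. Hence the symmetric convex set

$$\mathcal B=\{u\in(\Delta/\sqrt k)\mathcal P:\|u\|\le2\Delta\}$$

contains a vector $u_1$ of norm at least $\Delta/2$, and w.h.p.

$$\max_{u\in\mathcal B}\langle\xi,u\rangle\ge\Delta\sqrt k/2.\tag{2}$$

For $u\in\mathcal B$, the points $\hat x\pm2u$ lie in the closed cell, and $\|Au\|\le C\Delta k/m\le Cc_1^2\varepsilon\le\varepsilon$.

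**Step 4: aligning with the error.** Given $(A,W,y)$, the error $\hat x-x$ equals a fixed vector minus $\sigma P_K\gamma/\sqrt n$, and $P_K\gamma$ is standard Gaussian on $K$. By (1), $\|P_Eu\|\le\|u\|/2$ on $U$. Thus $P_UP_K\gamma$ has covariance at least $I_U/4$. Anderson's inequality and (2) give, w.h.p.,

$$\max_{u\in\mathcal B}\langle\hat x-x,u\rangle\ge\frac{\sigma\Delta\sqrt k}{4\sqrt n}\ge cT_\varepsilon.$$

Let $u_2$ be a maximizer. $\square$

### C.2 Proof of Proposition 5

Let $t_0$ be $(\varepsilon+1/r)\log(er)$ in the first setting and $\varepsilon+\sqrt{\log(er)/r}$ in the second. The points in question are bounded by Lemma B.2, so we may assume that $t_0$ is small. Define the second difference

$$\Theta_t(a,b)=R(a+tb)+R(a-tb)-2R(a)=\frac2N\sum_jX_j,\qquad X_j=\big(t|\langle w_j,b\rangle|-|\langle w_j,a\rangle|\big)_+.$$

For $t\le1$ it is $C$-Lipschitz in $(a,b)$. Uniform bounds of order $t^2$ on bounded sets therefore follow from bounds on a net of size $(C/t^2)^{2n}$.

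**Step 1: growth of $D$.** Let $C\log(er)/r\le t\le1$. Fix $a,b$ with $c_0\le\|a\|\le1/c_0$, $\|b\|=1$ and $\operatorname{dist}(b,\mathbb Ra)\ge c_0$. At least half of the rows of $\bar W$ satisfy $|\langle\bar w_j,a\rangle|\le2/c_0$. For each of them, $|\langle w_j,a\rangle|\le\tau c_0t/4$ with probability at least $ct$. Given $\langle w_j,a\rangle$, we have $|\langle w_j,b\rangle|\ge\tau c_0/2$ with probability at least $1/2$.

Chernoff's bound gives $\Theta_t(a,b)\ge ct^2$ except with probability $e^{-ctN}$. By the net argument, this holds w.h.p. for all such pairs.

Suppose also that $C\varepsilon\le t\le c$, and let $\|Au-y\|\le2\varepsilon$ and $\|u-\hat x\|\ge2t$. Put $b=(u-\hat x)/\|u-\hat x\|$ and $a=\hat x+tb$. Then $\|P_Eb\|\le C\varepsilon/t$ is small, while $\|P_Ea\|\ge c\|a\|$. So $(a,b)$ is a pair as above for a suitable constant $c_0$. Since $D$ is convex and nonnegative, and $D(\hat x)=0$,

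$$D(u)\ge D(\hat x+2tb)\ge\Theta_t(a,b)\ge ct^2.$$

We will take $t$ to be a large multiple of $t_0$. It then remains to prove

$$\varphi(\delta)\le Ct_0^2\qquad(\|\delta\|\le2\varepsilon).\tag{3}$$

**Step 2: proof of (3) for deterministic $\bar W$.** Condition on $W$, and put $\ell=\sqrt{\log(er)}$ and $\mathcal K=\{u:\|Wu\|_\infty\le C\ell\sqrt n\}$. For large $C$, Šidák's inequality shows that $\mathcal K$ has Gaussian measure at least $\exp(-\theta^2n/10^4)$. So w.h.p. a standard Gaussian $\xi\in\mathbb R^n$ lies within $\theta\sqrt n/20$ of some $\xi'\in\mathcal K$. For a standard Gaussian $g'\in\mathbb R^m$, w.h.p.

$$\langle\xi,\xi'\rangle-\|\xi'\|\|g'\|\ge\|\xi'\|\big(\|\xi\|-\theta\sqrt n/10-\|g'\|\big)\ge cn.$$

Apply Gordon's inequality to $\sqrt mA^T$, with $X$ the unit sphere of $\mathbb R^m$ and $Y=\mathcal K\cap\{\|u\|\le2\sqrt n\}$. W.h.p. the convex set $AY$ contains the ball of radius $c\sqrt n$.

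Thus $\delta=Au$ for some $u$ with $\|Wu\|_\infty\le t_1:=C\ell\varepsilon$. Only rows with $|z_j|\le t_1$ contribute to $D(\hat x+u)$, and each contributes at most $2t_1/N$. Fewer than $n$ entries of $z$ vanish, because the rows are in general position. Lemma B.4 gives

$$\varphi(\delta)\le Ct_1(1/r+t_1)\le Ct_0^2.$$

**Step 3: proof of (3) for arbitrary $\bar W$.** Let $t=Ct_0$, and write $A^+\delta=tb$ with $\|b\|\le1$. Then $\varphi(\delta)\le D(\hat x+tb)\le\Theta_t(\hat x,b)$.

Condition on $\bar W$, and fix $a,b$ with $c_0\le\|a\|\le1/c_0$ and $\|b\|\le1$. Put $\beta_j=\langle w_j,P_{a^\perp}b\rangle$, which is independent of $\langle w_j,a\rangle$. For small $t$,

$$X_j\le\big(t|\beta_j|-|\langle w_j,a\rangle|/2\big)_+,$$

so $\sum_j\mathbb EX_j\le Ct^2\sum_j\mathbb E\beta_j^2\le Ct^2N$. By Chernoff's bound, $\sum_j\min(X_j,1)\le Ct^2N$ except with probability $e^{-t^2N}$.

Since $X_j\le\min(X_j,1)+t^2\langle w_j,b\rangle^2$ and $\|W\|\le4\sqrt N$, we get $\Theta_t(a,b)\le Ct^2$. The net argument applies because $t^2N\ge Cn\log(C/t)$. This proves (3). $\square$

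### C.3 Proof of Proposition 6

Condition on $(A,x)$. Rescaling by bounded factors, assume that $W=G$ and that $x_E=P_Ex$ is a unit vector. Put

$$b=Gx_E,\qquad B=G|_K,\qquad H=G|_{E\cap x_E^\perp}.$$

These are independent and standard Gaussian. Write $\hat x=x_E+\hat a$ with $\hat a\in K\cong\mathbb R^d$, so that $z=b+B\hat a$ and $B^Tv=0$. Almost surely, the set $\Lambda=\{j:z_j=0\}$ has $d$ elements, $B_\Lambda$ is invertible, and $(\hat a,z,v)$ is determined by $(b,B)$. Note that $\|v\|^2\ge N-d\ge\theta N$.

#### C.3.1 The law of $B$ given the solution

Define

$$\varrho^2=1+\|\hat a\|^2,\quad\Pi=I-\frac{vv^T}{\|v\|^2},\quad S=(I+\hat a\hat a^T)^{-1/2},\quad\psi=\frac{\|\hat a\|^2\|z\|_1^2}{\varrho^2\|v\|^2}.$$

Fix $\Lambda$. The equations $z_\Lambda=0$, $v_{\Lambda^c}=\operatorname{sign}z_{\Lambda^c}$ and $B^Tv=0$ determine $(\hat a,z,v)$. They describe the optimum exactly when $v_\Lambda\in[-1,1]^d$.

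Change variables from $b$ to $(\hat a,z_{\Lambda^c})$, and then from one row of $B$ outside $\Lambda$ to $v_\Lambda$. Each change has Jacobian $|\det B_\Lambda|$. The joint density is therefore proportional to

$$\det(B_\Lambda)^2\exp\big(-\|B\|_F^2/2-\|z-B\hat a\|^2/2\big),\qquad B^Tv=0.$$

Without the determinant, this is a linear Gaussian model. The constraint $B^Tv=0$ contributes a factor $\|v\|^{-d}$. Given this constraint, $z$ has covariance $I+\|\hat a\|^2\Pi$. Given $z$ as well, $B$ has the law of

$$B^\circ=\Pi\Gamma S+\Pi z\hat a^T/\varrho^2,\qquad\Gamma\text{ standard Gaussian}.\tag{4}$$

So, given $(\hat a,z,v)$, the true law of $B$ is that of $B^\circ$ reweighted by $\det(B^\circ_\Lambda)^2$.

The matrix $B^\circ_\Lambda$ has the law of $\Pi_{\Lambda\Lambda}^{1/2}(\Gamma_d+Q)S$. Here $\Gamma_d$ is $d\times d$ standard Gaussian, $\det\Pi_{\Lambda\Lambda}=(N-d)/\|v\|^2$, and $Q$ has rank one with $\|Q\|^2=\psi\|v_\Lambda\|^2/(N-d)$.

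By rotation invariance and Gram–Schmidt, $\det(\Gamma_d+Q)^2$ is a product of independent variables: $\chi_1^2,\dots,\chi^2_{d-1}$ and a noncentral $\chi_d^2$ of mean $d+\|Q\|^2$. Its second moment is thus at most $3d^2$ times its squared mean. This has two consequences.

First, an event of probability $P$ under (4) has true conditional probability at most $2d\sqrt P$, by Cauchy–Schwarz. *We may therefore work with $B^\circ$, provided that failure probabilities are exponentially small in $n$.*

Second, given $(\Lambda,\hat a)$, the density of $(z_{\Lambda^c},v_\Lambda)$ is proportional to

$$\exp\Big(-\frac{\|z\|^2}{2\varrho^2}-\frac\psi2\Big)\,\|v\|^{-d-2}\Big(d+\frac{\psi\|v_\Lambda\|^2}{N-d}\Big).\tag{5}$$

#### C.3.2 Counting nearly degenerate rows

By Lemmas B.2 and B.4, we may assume

$$\|\hat a\|\le C,\qquad\|z\|\le C\sqrt N,\qquad\|z\|_1\ge cN.$$

Then $\psi\le CN$, so the logarithm of (5) is $C$-Lipschitz in each $v_j$, $j\in\Lambda$. Given the other variables, $v_j$ thus has a density between $c$ and $C$ on $[-1,1]$.

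For $j\notin\Lambda$, condition on the sign of $z_j$ and on the other variables. By (5), $|z_j|$ has density proportional to $e^{-t^2/2\varrho^2}F(t)$, where

$$F(t)=e^{-\beta_1(\Sigma+t)^2}\big(d+\beta_2(\Sigma+t)^2\big),\qquad\beta_1,\Sigma\ge0,\quad0\le\beta_2\le1.$$

For $t\ge t'\ge0$ we have $F(t)\le2(1+t^2)F(t')$. Using only $\|\hat a\|\le C$, we conclude that $|z_j|\le t$ has conditional probability at least $ct$ for $t\le1$.

We now compare with binomial variables and apply Markov's inequality. For fixed $t\in(0,1]$ and fixed nonincreasing $f\ge0$, we may assume

$$\#\{j\notin\Lambda:|z_j|\le t\}\ge ctN,\qquad\#\{j\in\Lambda:1-|v_j|\le t\}\ge ctd,\tag{6}$$

$$\sum_{j\in\Lambda}f(1-|v_j|)\le Cd\int_0^\infty f,\qquad|I|\ge cd,\tag{7}$$

where $I=\{j\in\Lambda:1/4\le|v_j|\le1/2\}$.

From now on, condition on $(\hat a,z,v)$ and take $B=B^\circ$. We write $o(n)$ for a term whose absolute value exceeds any fixed positive multiple of $n$ only with exponentially small probability. All such estimates below follow from Bernstein's inequality, since $N=O(n)$ for fixed $s$.

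#### C.3.3 Proof of part 1

Since $s^2\le s^{3/2}r^{-1/2}$, it suffices to bound $\varphi$. By homogeneity of $D$, we may assume that $q=A^+\delta$ is orthogonal to $x_E$, with $\|q\|\le Cs$. Linear programming duality gives

$$N\varphi(\delta)=\max\{\langle\omega,Hq\rangle-Z(\omega):\ \|v+\omega\|_\infty\le1,\ B^T\omega=0\},\tag{8}$$

where $Z(\omega)=-\langle\omega,z\rangle$. When $\|v+\omega\|_\infty\le1$, we have $Z(\omega)=\sum_j|z_j||\omega_j|$.

Choose first a small constant $c_1$ and then a large constant $C_2$. Set

$$p=C_2\sqrt{rs}\le1,\qquad\mu=\frac r{c_1p},\qquad\beta=\frac{c_1^2p^3n}r,$$
$$\Omega=\{\omega:\|v+\omega\|_\infty\le1,\ \|\Pi\omega\|\le p\sqrt d,\ Z(\omega)\le\beta\}.$$

For $\omega\in\Omega$, write $\chi=\Pi\omega=\omega-\vartheta v$. The identity $\langle z,\chi\rangle=-Z(\omega)-\vartheta\|z\|_1$ gives $|\vartheta|\le Cp/\sqrt r$, and hence $\|\omega\|\le Cp\sqrt n$.

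Let $g\in\mathbb R^N$ be standard Gaussian. We claim that, except with exponentially small probability,

$$\langle g,\chi\rangle-\frac{\|\chi\|^2}{2p}\le\frac{pd}2-cp^2n\qquad\text{for all }\omega\in\Omega.\tag{9}$$

A coordinate $j\in\Lambda$ contributes $pg_j^2/2-(\chi_j-pg_j)^2/(2p)$ to the left side. A coordinate $j\notin\Lambda$ has $v_j=\pm1$. Completing the square in $\omega_j$ shows that it contributes at most

$$-\vartheta g_jv_j-\frac{\vartheta^2}{2p}+\mu|z_j||\omega_j|+\frac p2\big(|g_j|+C-\mu|z_j|\big)_+^2.$$

Apply Lemma B.4 to $f(t)=\mathbb E(|g_1|+C-\mu t)_+^2$, whose integral is at most $C/\mu$. Since $\mu\beta=pN/\mu=c_1p^2n$, the left side of (9) is at most

$$\frac{pd}2+Cc_1p^2n+o(n)-\frac1{2p}\Big[\theta n\vartheta^2+\sum_{j\in\Lambda}(\chi_j-pg_j)^2\Big].$$

If $|\vartheta|\ge p$, the bracket is at least $\theta p^3n$. Suppose that $|\vartheta|<p$. By (6), at least $cpd$ indices in $\Lambda$ satisfy $1-|v_j|\le p$ and $\operatorname{sign}(v_j)g_j\ge3$. For each of them $\operatorname{sign}(v_j)\chi_j\le2p$, so the bracket is again at least $cp^3n$. A small enough $c_1$ gives (9).

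We draw two conclusions from (9), each with exponentially small failure probability.

- **No $\omega\in\Omega$ with $\|\Pi\omega\|=p\sqrt d$ satisfies $B^T\omega=0$.** On this set, (9) gives $\langle g,\chi\rangle\le pd-cp^2n$. By (4), $P_{\hat a^\perp}B^T\omega=P_{\hat a^\perp}\Gamma^T\chi$. Gordon's inequality, with $Y$ the unit sphere of $\hat a^\perp\subset K$, bounds the norm of this vector from below by $pd-(pd-cp^2n)-o(n)>0$.
- **$\|H^T\omega\|\le Cpn$ on $\Omega$.** Indeed, (9) and the bound on $\vartheta$ give $\sup_\Omega\langle g,\omega\rangle\le Cpn$. Chevet's inequality and Gaussian concentration finish the estimate.

Hence $\langle\omega,Hq\rangle\le Cpns<\beta$ on $\Omega$, provided that $C_2$ is large.

Let $\omega\notin\Omega$ be feasible in (8). By the first conclusion, the segment from $0$ to $\omega$ leaves $\Omega$ at a point where $Z=\beta$. The linear objective is negative there, so it is negative at $\omega$. The maximum in (8) is thus attained in $\Omega$, and

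$$\varphi(\delta)\le Cps/r\le Cs^{3/2}r^{-1/2}.$$

#### C.3.4 Proof of part 2

Write $u=(1+\delta_1)\hat x+a+q$, with $a\in K$, $q\in E\cap x_E^\perp$ and $|\delta_1|+\|q\|\le Cs$. Assume first that $\|a\|\le1$. By (4),

$$Gu=\alpha_0z+\Gamma Sa+Hq+\vartheta v$$

for some scalar $\vartheta$, where $\alpha_0=1+\delta_1+\langle\hat a,a\rangle/\varrho^2\le2$.

Now set $p=\sqrt{rs}$ and $M=C/p$, with $C$ large. Let $Y=\{\omega\perp v:\|v+\omega/M\|_\infty\le1\}$. Since $\|Gu\|_1\ge\langle v+\omega/M,Gu\rangle$,

$$MN\,D(u)\ge\max_{\omega\in Y}\big[\langle\omega,\Gamma Sa+Hq\rangle-2Z(\omega)\big].\tag{10}$$

We apply Gordon's inequality to $[\Gamma\,|\,H]$. For this we need a good $\omega\in Y$ for each typical standard Gaussian $g\in\mathbb R^N$.

By (6), there is a set $J\subset\Lambda^c$ of $\lceil pd\rceil$ indices with $|z_j|\le Cp/r$. Define

$$\omega^\circ_j=\begin{cases}g_j\mathbf 1\{|g_j|\le M(1-|v_j|)/2\},&j\in\Lambda,\\ g_j\mathbf 1\{-M\le v_jg_j\le0\},&j\in J,\\0,&\text{otherwise.}\end{cases}$$

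Write $\langle g,\omega^\circ\rangle=\|\omega^\circ\|^2=d+V$. Using (7) with $f(t)=\mathbb E\,g_1^2\mathbf 1\{|g_1|>Mt/2\}$, we get

$$pd/3-Cd/M-o(n)\le V\le pd+o(n).$$

We also have $|\langle\omega^\circ,v\rangle|\le pd+o(n)$ and $Z(\omega^\circ)\le Cp^2d/r+o(n)\le Cns$.

Let $v_I$ be the restriction of $v$ to $I$, and put

$$\omega=\omega^\circ-\frac{\langle\omega^\circ,v\rangle}{\|v_I\|^2}\,v_I.$$

The coefficient is at most $Cp\le1$ in absolute value, so $\omega\in Y$. Moreover $Z(\omega)=Z(\omega^\circ)$. Both $\langle g,v_I\rangle$ and $\langle\omega^\circ,v_I\rangle$ are $o(n)$, which gives

$$\langle g,\omega\rangle=d+V+o(n),\qquad\|\omega\|^2\le d+V+Cp^2d+o(n).$$

By the choice of $M$, and since $p$ is small, $V-Cp^2d\ge pd/4-o(n)$.

Let $a_0$ be a unit vector along $S^{-1}(\hat x-x)\in K$. It is fixed under our conditioning. Put $\nu=\|Sa\|$ and $\nu_0=\langle a_0,Sa\rangle$. Uniformly in $(a,q)$, the auxiliary expression in Gordon's inequality is at least

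$$\nu(d+V)-\|\omega\|\sqrt{d(\nu^2-\nu_0^2)}-Cns-o(n).$$

Use the inequality

$$\|\omega\|\sqrt{d(\nu^2-\nu_0^2)}\le\frac{\nu\|\omega\|^2}2+\frac{d(\nu^2-\nu_0^2)}{2\nu}.$$

It shows that the auxiliary expression is at least $d\,[p\nu/8+\nu_0^2/(2\nu)]-Cns$, where the bracket is $0$ at $\nu=0$. This lower bound is continuous in $a$, so it can be included in the function $f$ of Gordon's inequality. With (10) we obtain, for all such $u$ at once,

$$\frac{p\nu}8+\frac{\nu_0^2}{2\nu}\le Cs+\frac{Cr}pD(u).$$

If $D(u)\le C_1s^{3/2}r^{-1/2}$, the right side is at most $Cs$. Therefore

$$\nu\le Cs/p=C\Delta_s,\qquad|\nu_0|\le C\sqrt{s\nu}\le CT_s.$$

Since $\|S^{-1}\|\le C$ and $s\le\min(\Delta_s,T_s)$, both claims follow.

Finally, suppose that $\|a\|>1$. The point of the segment $[\hat x,u]$ at which $\|a\|=1$ satisfies the same hypotheses. This gives $1\le C\Delta_s$, which is false for $s\le c/r$. $\square$

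### C.4 Proofs of Theorems 1 and 2

Apply Propositions 4–7 with $\zeta/5$ in place of $\zeta$.

**Part (i).** By Lemma B.3 and Proposition 4, $h_W(y+Au_i)=\hat x+u_i$. Hence $\mathrm{Sens}_\varepsilon\ge\|u_1\|$ and $\mathrm{Gap}_\varepsilon\ge2\langle\hat x-x,u_2\rangle$.

The argument of Appendix A applies to every $W$ of rank $n$, with instance-dependent constants. By compactness and uniqueness, the outputs of $\eta$-solvers converge to those of $h_W$ as $\eta\to0$. Applying this at $y$, $y+Au_1$ and $y+Au_2$ gives (i) for $h_W^L$.

For the other parts it suffices to treat an arbitrary $\eta$-solver $h$ with $\eta=c_*\varepsilon$, where $c_*$ is a small constant. This covers $h_W$ and, by Proposition 7, $h_W^L$.

**Part (ii).** Proposition 5 applies to $h(y+\delta)$ for all $\|\delta\|\le\varepsilon$, which bounds the sensitivity. The outputs and $x$ are bounded, so $\mathrm{Gap}_\varepsilon\le C\,\mathrm{Sens}_\varepsilon$.

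**Part (iii).** Proposition 6 with $s=2\varepsilon$ applies to each $u=h(y+\delta)$ with $\|\delta\|\le\varepsilon$. It gives $\|u-\hat x\|\le C\Delta_\varepsilon$ and

$$\big|\|u-x\|^2-\|\hat x-x\|^2\big|\le CT_\varepsilon+C\Delta_\varepsilon^2\le CT_\varepsilon.$$

This proves the upper bounds.

For the lower bounds, use Proposition 6 with $s=2\eta$. Let $u_*\in\{0,u_1,u_2\}$ and $u=h(y+Au_*)$. Then $Au=y+Au_*+\delta'$ with $\|\delta'\|\le\eta$. Since $\varphi(2Au_*)=0$, convexity gives

$$D(u)\le\tfrac12\varphi(2\delta')+\eta^2\le C_1s^{3/2}r^{-1/2}.$$

The midpoint $u^\circ=(u+\hat x-u_*)/2$ satisfies $Au^\circ=y+\delta'/2$. It also satisfies $D(u^\circ)\le D(u)/2$, because $D(\hat x-u_*)=0$. Applying part 2 of Proposition 6 to $u^\circ$ gives

$$\|u-\hat x-u_*\|\le C\Delta_\eta,\qquad|\langle\hat x-x,\,u-\hat x-u_*\rangle|\le CT_\eta.$$

Hence $\mathrm{Sens}_\varepsilon(h)\ge c\Delta_\varepsilon-C\Delta_\eta$ and $\mathrm{Gap}_\varepsilon(h)\ge cT_\varepsilon-CT_\eta$. These constants do not depend on $c_*$, so a small $c_*$ completes the proof. $\square$

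### C.5 Proof of Theorem 3

Let $k=\lfloor c_1m/\alpha\rfloor$, with $c_1$ small. Apply Szarek's theorem with a union bound over the family and over the cells. W.h.p., the span of every $m$-dimensional cell $\mathcal C$ contains a $k$-dimensional subspace $U$ on which $\|Au\|\le\|u\|/(2\alpha)$.

Suppose that $h_W(y)\in\mathcal C$ and $\mathrm{Sens}_\varepsilon(h_W)\le\alpha\varepsilon$. Then the convex set $(y+AU)\cap A\mathcal C$ lies within distance $\varepsilon$ of $y$. Otherwise it would contain a point $y+Au$ with $u\in U$ and $\|Au\|=\varepsilon$. By Lemma B.3, that attack would move the output by $\|u\|\ge2\alpha\varepsilon$.

So on each translate of $AU$, the inputs $y$ with these two properties lie in one ball of radius $\varepsilon$. Given $A$, the vector $y$ is Gaussian with covariance at least $(c/n)I$. Its conditional density on each translate is therefore at most $(Cn)^{k/2}$, while the ball has volume at most $(C\varepsilon/\sqrt k)^k$. Summing over the cells,

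$$\mathbb P_x\big(\mathrm{Sens}_\varepsilon(h_W)\le\alpha\varepsilon\big)\le(2er)^n\big(C\sqrt\alpha\,\varepsilon\big)^k.$$

If the left side is at least $1/2$, take $n$th roots. Since $c/\alpha\le k/n\le1/\alpha$ and $(C\sqrt\alpha)^{1/\alpha}$ is bounded, we obtain $r\ge c\,\varepsilon^{-c/\alpha}$. $\square$
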